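\documentclass[12pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assumpt}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\varep}{\varepsilon}

\title{\large\bf Power laws by doubling: A short proof of the formulas\\
behind the curse of scale-freeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the main theorem of Masuyama, Dan and Umetani on the random multi-start (RMS) method. The theorem provides power-law formulas for (i) the expected improvement rate of the best objective value found and (ii) its expected relative gap from the supremum. The original proof rests on the moment convergence theorem for sample maxima and on the theory of extended regular variation. We need neither. All four cases of the theorem reduce to one limit involving one monotone function, and this limit follows from a telescoping sum and a single application of dominated convergence. The finite-mean hypothesis is not used, and the limit also holds for some distributions that lie in no maximum domain of attraction.

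\medskip\noindent
{\bf Keywords:} random multi-start; extreme value theory (EVT); expected maximum; regular variation; power law

\medskip\noindent
{\bf Mathematics Subject Classification:} 60G70; 26A12; 90C27
\end{abstract}

\section{Introduction}\label{sec_intro}

This paper aims to prove from first principles the power-law formulas of \citet[Theorem~3.1]{MDU25} for the random multi-start (RMS) method. The RMS method attacks a maximization problem by running a local search from independent random starting points and keeping the best result. The objective value reached in one trial is called an empirical objective value (EOV). The formulas imply that the expected gap between the best EOV and a finite supremum closes no faster than a power of the number of trials, a phenomenon that those authors named the {\it curse of scale-freeness}.

We work in their probabilistic model throughout.

\begin{assumpt}\label{assumpt_basic}
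The EOVs $X_1,X_2,\dots$ are independent nonnegative random variables with a common distribution function $F$, whose right endpoint $x^*=\sup\{y:F(y)<1\}$ lies in $(0,\infty]$. We write $Z_n=\max(X_1,\dots,X_n)$.
\end{assumpt}

The closest earlier work concerns the moments of sample maxima. \citet{Pick68} established the convergence of the moments of normalized maxima; textbook accounts are \citet[Section~2.1]{Resn87} and \citet[Theorem~5.3.1]{Haan06}. \citet{MDU25} deduce their formulas from this theorem and from known asymptotic properties of quantile functions. The approximation of an expected extreme by a gamma factor times a quantile, which is the form we use, is also known. It occurs in the analysis of global random search \citep[Chapter~2]{Zhig08}, and \citet[Lemma~3.9]{Liva24} state it for maxima and minima together, again relying on the moment convergence theorem. In another direction, \citet{Barb08} develops an elementary approach to extreme value theory (EVT) through the quantile transform, with convergence in distribution as the goal. Our contribution is a shorter route to the formulas. Section~\ref{subsec_compare} compares it with the existing one and credits the classical ideas that it uses.

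\smallskip\noindent
{\bf Summary of the proof:~}
Fix a current best EOV $x\in(0,x^*)$. After $n$ more trials, the improvement rate and (when $x^*<\infty$) the relative gap are
\[
R_n(x)=\frac{\max(Z_n,x)-x}{x},\qquad
\varDelta_n(x)=\frac{x^*-\max(Z_n,x)}{x^*}.
\]
Both are affine functions of $\phi(Z_n)$, where
\begin{equation}\label{defn_phi}
\phi(y)=
\begin{cases}
\max(y,x), & x^*=\infty,\\
x^*-\max(y,x), & x^*<\infty.
\end{cases}
\end{equation}
Let $V(t)$ be the value of $\phi$ at the $(1-1/t)$-quantile of $F$, and let $\xi<1$ be the extreme value index. The EVT assumption says that multiplying $t$ by $c$ multiplies the increment $V(2t)-V(t)$ by approximately $c^{\xi}$. Adding up increments shows that the same is true of $V$ itself. We can then pass to the limit in an exact formula:
\begin{equation}\label{eqn_summary}
\frac{\EE[\phi(Z_n)]}{V(n)}
=\int_0^n\frac{V(n/s)}{V(n)}\Bigl(1-\frac sn\Bigr)^{n-1}ds
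\;\longrightarrow\;\int_0^\infty s^{-\xi}e^{-s}\,ds=\varGamma(1-\xi).
\end{equation}
Every case of the theorem is read off from (\ref{eqn_summary}).

\smallskip

The remaining sections are arranged in the following order. Section~\ref{sec_prelim} fixes the hypotheses and notation, and Section~\ref{sec_main} states the theorem. Section~\ref{sec_discussion} explains the simplification, and Section~\ref{sec_remarks} concludes. The complete proofs are in Appendices~\ref{app_main} and \ref{app_prop}.

\section{Preliminaries}\label{sec_prelim}

This section has two parts. Section~\ref{subsec_EVT} recalls the EVT assumption and the functions $U$ and $a$ in terms of which the theorem is stated. Section~\ref{subsec_V} introduces regular variation and the function $V$.

\subsection{The EVT assumption and its quantile form}\label{subsec_EVT}

The following assumption places $F$ in the maximum domain of attraction of the generalized extreme value distribution $G_\xi$, where $\xi\in\bbR$.

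\begin{assumpt}\label{assumpt_GEV}
For some constants $a_n>0$ and $b_n\in\bbR$,
\[
\lim_{n\to\infty}[F(a_nz+b_n)]^n=G_\xi(z):=\exp\{-(1+\xi z)^{-1/\xi}\}
\qquad\text{whenever } 1+\xi z>0,
\]
with the convention $G_0(z)=\exp\{-e^{-z}\}$.
\end{assumpt}

For $t\ge1$, let $U(t)=\inf\{y\ge0:F(y)\ge1-1/t\}$. This function is finite and non-decreasing, and $U(t)\to x^*$ as $t\to\infty$. Since $F$ is right-continuous,
\begin{equation}\label{eqn_switch}
U(t)\le y\iff F(y)\ge1-1/t,\qquad t>1,\ y\in\bbR.
\end{equation}
For $c>0$, put $h(c)=(c^\xi-1)/\xi$ if $\xi\ne0$, and $h(c)=\log c$ if $\xi=0$. The normalizing function $a$ comes from a standard restatement of the assumption \citep[Theorem~1.1.6]{Haan06}, whose proof we include for completeness.

\begin{prop}\label{prop_quantile}
Under Assumption~\ref{assumpt_GEV}, there is a positive function $a$ such that
\begin{equation}\label{eqn_ERV}
\lim_{t\to\infty}\frac{U(ct)-U(t)}{a(t)}=h(c),\qquad c>0.
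\end{equation}
One may take $a(t)=a_{\lfloor t\rfloor}$.
\end{prop}

\begin{proof}
See Appendix~\ref{app_prop}.
\end{proof}

\subsection{Regular variation and the function $V$}\label{subsec_V}

From the theory of regular variation we need only the definition.

\begin{defn}\label{defn_R}
For an eventually positive function $f$, we write $f\in\calR_\alpha$, and call $f$ regularly varying with index $\alpha$, if $f(ct)/f(t)\to c^\alpha$ as $t\to\infty$ for every $c>0$.
\end{defn}

Measurability is customarily added to this definition. It holds for monotone functions and for $a(t)=a_{\lfloor t\rfloor}$, and a reader who requires it should take $a$ measurable.

With $x\in(0,x^*)$ fixed and $\phi$ as in (\ref{defn_phi}), define
\[
V(t)=\phi(U(t)),\qquad t\ge1.
\]
Then $V$ is finite, nonnegative and monotone. Because $U(t)\to x^*>x$, there are two possibilities:
\begin{equation}\label{eqn_V}
\begin{aligned}
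x^*=\infty:&\quad V(t)\uparrow\infty, && V(t)=U(t)\ \text{ for large } t;\\
x^*<\infty:&\quad V(t)\downarrow0, && V(t)=x^*-U(t)\ \text{ for large } t.
\end{aligned}
\end{equation}

\section{The power-law formulas}\label{sec_main}

This section states the main theorem of \citet{MDU25}, including its assertions about the regular variation of the normalizing functions.

\begin{thm}\label{thm_main}
Let Assumption~\ref{assumpt_GEV} hold with $\xi<1$, let $a$ be any positive function satisfying (\ref{eqn_ERV}), and let $0<x<x^*$. Then $a\in\calR_\xi$, and we have the following.
\begin{enumerate}
\item When $0<\xi<1$, the endpoint $x^*$ is infinite and
\[
\lim_{n\to\infty}\frac{\EE[R_n(x)]}{a(n)}=-\frac{\varGamma(-\xi)}{x}.
\]
\item When $\xi=0$ and $x^*=\infty$, the function $U$ is in $\calR_0$ and
\[
\lim_{n\to\infty}\frac{\EE[R_n(x)]}{U(n)}=\frac1x.
\]
\item When $\xi=0$ and $x^*<\infty$, the function $x^*-U$ is in $\calR_0$ and tends to zero, and
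\[
\lim_{n\to\infty}\frac{(x^*-x)/x-\EE[R_n(x)]}{x^*-U(n)}=\frac1x,
\qquad
\lim_{n\to\infty}\frac{\EE[\varDelta_n(x)]}{x^*-U(n)}=\frac1{x^*}.
\]
\item When $\xi<0$, the endpoint $x^*$ is finite and
\[
\lim_{n\to\infty}\frac{(x^*-x)/x-\EE[R_n(x)]}{a(n)}=\frac{\varGamma(-\xi)}{x},
\qquad
\lim_{n\to\infty}\frac{\EE[\varDelta_n(x)]}{a(n)}=\frac{\varGamma(-\xi)}{x^*}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
See Appendix~\ref{app_main}.
\end{proof}

\begin{rem}
The original statement also assumes $\EE[X_1]<\infty$. Our proof does not use this hypothesis, which follows from the conclusion because $X_1\le Z_n$.
\end{rem}

\section{Understanding the simplification}\label{sec_discussion}

This section looks at the proof from two sides. Section~\ref{subsec_compare} identifies the parts of the existing argument that disappear. Section~\ref{subsec_beyond} shows that (\ref{eqn_summary}) can hold where that argument does not apply.

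\subsection{The proof in comparison with the moment convergence route}\label{subsec_compare}

The proof of \citet[Appendix~A]{MDU25} has four ingredients.
\begin{enumerate}
\item It quotes the convergence of $\EE[(Z_n-U(n))/a(n)]$ to the mean of $G_\xi$ \citep[Theorem~5.3.1]{Haan06}, along with the value of that mean. The main analytic work lies behind this citation: the limit (\ref{eqn_ERV}) must be supplemented by bounds that are uniform in $c$.
\item It quotes the regular variation of $a$ and the relations among $a$, $U$ and $x^*$, separately for $\xi>0$, $\xi=0$ and $\xi<0$ \citep[Lemma~1.2.9 and Theorem~B.2.1]{Haan06}.
\item It estimates the contribution of the event $\{Z_n\le x\}$.
\item It combines these facts in four separate limit computations.
\end{enumerate}

Ingredient (i) delivers more than the theorem needs. For $\xi=0$ it gives a second-order term, Euler's constant times $a(n)$, which is then discarded. For $\xi\ne0$ the centering at $U(n)$ introduces a term $1/\xi$ that later cancels. We never center $Z_n$, so we have to bound only a ratio of two values of a positive monotone function, and repeated doubling does this. Ingredient (ii) is replaced by one telescoping inequality, (\ref{eqn_telescope}), valid for every $\xi$. Ingredient (iii) vanishes because $x$ is built into $V$, and (iv) becomes a substitution in (\ref{eqn_summary}).

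The tools themselves are classical. The conclusion of Lemma~\ref{lem_telescope} is the known result in (ii), and summing increments along a geometric progression is a traditional way to approach it \citep[Section~1.2 and Appendix~B.2]{Haan06}. We arrange the summation as in the Stolz--Ces\`aro theorem: the error is compared with the increments of $V$ itself, so that no series is evaluated and $\xi=0$ needs no special treatment. Lemma~\ref{lem_integral} is an Abelian theorem of Karamata's type, and its doubling estimates are a crude form of Potter's bounds \citep[Section~1.7 and Theorem~1.5.6]{Bing89}. Monotonicity lets us obtain them without the uniform convergence theorem or the representation theorem for regularly varying functions. Writing $Z_n$ in terms of uniform variables is standard; see, e.g., \citet{Barb08}.

\subsection{Validity outside the domains of attraction}\label{subsec_beyond}

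Lemma~\ref{lem_integral} proves (\ref{eqn_summary}) from $V\in\calR_\xi$ alone. For $\xi=0$, this condition is strictly weaker than Assumption~\ref{assumpt_GEV}. For example, suppose that
\[
\PP(X_1=1-1/k)=2^{-k},\qquad k=1,2,\dots.
\]
Then $x^*=1$ and $U(t)=1-1/\lceil\log_2t\rceil$ for $t>1$. Since $U(3t/2)=U(t)$ for arbitrarily large $t$, (\ref{eqn_ERV}) fails for every $\xi$ and $a$, and so the moment convergence theorem is unavailable. Nevertheless $V\in\calR_0$, and Lemma~\ref{lem_integral} gives
\[
\lim_{n\to\infty}(\log_2n)\,\EE[\varDelta_n(x)]=1,\qquad 0<x<1.
\]

\section{Concluding remarks}\label{sec_remarks}

We have derived all the power-law formulas for the RMS method from the single limit (\ref{eqn_summary}). Each hypothesis has one role in the derivation. The EVT assumption makes $V$ regularly varying, and the condition $\xi<1$ provides an integrable bound near $s=0$. Independence of the trials supplies the kernel $(1-s/n)^{n-1}$. An analogous result for methods with dependent trials, such as iterated local search, would require a substitute for this kernel.

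\appendix

\section{Proof of Theorem~\ref{thm_main}}\label{app_main}

We use two lemmas. The first passes from the increments of $V$ to $V$ itself.

\begin{lem}\label{lem_telescope}
If (\ref{eqn_ERV}) holds, then $a\in\calR_\xi$, $V\in\calR_\xi$, and $a(t)/V(t)\to|\xi|$ as $t\to\infty$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem_telescope}]
Put $D(t)=|V(2t)-V(t)|$, which equals $U(2t)-U(t)$ for large $t$ by (\ref{eqn_V}). For every $c>0$, (\ref{eqn_ERV}) gives
\begin{equation}\label{eqn_D}
\frac{D(ct)}{a(t)}\to h(2c)-h(c)=c^\xi h(2)>0.
\end{equation}
Comparing this with the case $c=1$, we get $D\in\calR_\xi$ and $a\in\calR_\xi$. Moreover, $V$ is positive: either $V\ge x$, or $V$ is non-increasing and a zero of $V$ would make $D$ vanish from that point on.

Fix $c>0$ and $\varep>0$, and let $g(t)=V(ct)-c^\xi V(t)$. As $V$ is monotone and $D\in\calR_\xi$, there is some $T\ge\max(1,1/c)$ such that
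\[
|g(2t)-g(t)|=|D(ct)-c^\xi D(t)|\le\varep D(t),\qquad t\ge T.
\]
Add these inequalities at $t,2t,\dots,2^{k-1}t$. The increments of $V$ all have the same sign, so
\begin{equation}\label{eqn_telescope}
|g(2^kt)-g(t)|\le\varep\,|V(2^kt)-V(t)|,\qquad t\ge T,\ k=0,1,2,\dots.
\end{equation}
If $V\downarrow0$, letting $k\to\infty$ gives $|g(t)|\le\varep V(t)$ for $t\ge T$. If $V\uparrow\infty$, writing any $u\ge T$ as $2^kt$ with $t\in[T,2T]$ gives $|g(u)|\le\varep V(u)+\sup_{[T,2T]}|g|$, where the supremum is finite. Either way, $\limsup_{t\to\infty}|g(t)|/V(t)\le\varep$. Since $\varep$ and $c$ are arbitrary, $V\in\calR_\xi$. Finally, by (\ref{eqn_D}),
\[
\frac{a(t)}{V(t)}=\frac{a(t)}{D(t)}\,\Bigl|\frac{V(2t)}{V(t)}-1\Bigr|
\to\frac{|2^\xi-1|}{h(2)}=|\xi|.\qedhere
\]
\end{proof}

The second lemma passes from $V$ to the expectation.

\begin{lem}\label{lem_integral}
If $V\in\calR_\xi$ with $\xi<1$, then $\EE[\phi(Z_n)]/V(n)\to\varGamma(1-\xi)$ as $n\to\infty$.
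\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem_integral}]
Let $W_1,\dots,W_n$ be independent and uniform on $(0,1)$. By (\ref{eqn_switch}), each $U(1/W_i)$ has distribution function $F$. Hence $Z_n$ is distributed as $U(n/S_n)$, where $S_n=n\min_iW_i$ has density $(1-s/n)^{n-1}$ on $(0,n)$. Therefore
\[
\frac{\EE[\phi(Z_n)]}{V(n)}=\int_0^n\frac{V(n/s)}{V(n)}\Bigl(1-\frac sn\Bigr)^{n-1}ds.
\]
For each $s>0$ the integrand tends to $s^{-\xi}e^{-s}$, whose integral over $(0,\infty)$ is $\varGamma(1-\xi)$. Also, $(1-s/n)^{n-1}\le e^{-s/2}$ for $n\ge2$. It remains to bound the ratio $V(n/s)/V(n)$.

If $V$ is non-decreasing, the ratio is at most $1$ for $s\ge1$. Choose $p\in(0,1)$ with $p>\xi$. Once $n$ is large, $V(2t)\le2^pV(t)$ for all $t\ge n$. For $s<1$, taking $k=\lceil\log_2(1/s)\rceil$ gives
\[
V(n/s)\le V(2^kn)\le2^{kp}V(n)\le(2/s)^pV(n).
\]

If $V$ is non-increasing, the ratio is at most $1$ for $s\le1$. Since $V$ is positive and monotone, $V(t)/V(2t)$ is locally bounded on $[1,\infty)$. It also has a finite limit, so it is bounded by $2^q$ for some $q>0$. For $1<s<n$, taking $k=\lceil\log_2s\rceil$ gives
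\[
V(n/s)\le2^{kq}V(2^kn/s)\le(2s)^qV(n).
\]

Thus, for all large $n$, the integrand is at most $\{1+(2/s)^p\}e^{-s/2}$ in the first case and $\{1+(2s)^q\}e^{-s/2}$ in the second. Both functions are integrable on $(0,\infty)$, and dominated convergence applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}(i)--(iv)]
Lemma~\ref{lem_telescope} and (\ref{eqn_V}) give the assertions about $a$, $U$ and $x^*-U$. Since $V(2t)/V(t)\to2^\xi$, (\ref{eqn_V}) also shows that $\xi>0$ forces $x^*=\infty$ and that $\xi<0$ forces $x^*<\infty$.

If $x^*=\infty$, then $\phi(Z_n)=x+xR_n(x)$ and $U(n)\to\infty$, so Lemma~\ref{lem_integral} gives
\[
\frac{x\,\EE[R_n(x)]}{U(n)}\to\varGamma(1-\xi).
\]
If $x^*<\infty$, then $\phi(Z_n)=x^*-x-xR_n(x)=x^*\varDelta_n(x)$, so it gives
\[
\frac{x^*-x-x\,\EE[R_n(x)]}{x^*-U(n)}=\frac{x^*\,\EE[\varDelta_n(x)]}{x^*-U(n)}\to\varGamma(1-\xi).
\]
For $\xi=0$ these limits are (ii) and (iii). For $\xi\ne0$, multiply them by $V(n)/a(n)\to1/|\xi|$ and use $\varGamma(1-\xi)=-\xi\varGamma(-\xi)$ to obtain (i) and (iv).
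\end{proof}

\section{Proof of Proposition~\ref{prop_quantile}}\label{app_prop}

This is the usual inversion argument. Fix $c,d>0$, and let $n=\lfloor t\rfloor$. For large $t$, (\ref{eqn_switch}) gives
\[
\frac{U(ct)-b_n}{a_n}\le h(d)
\iff
[F(a_nh(d)+b_n)]^n\ge\Bigl(1-\frac1{ct}\Bigr)^n.
\]
As $t\to\infty$, the two sides of the last inequality tend to $G_\xi(h(d))=e^{-1/d}$ and $e^{-1/c}$. The inequality therefore eventually holds if $d>c$, and eventually fails if $d<c$. By the continuity of $h$, it follows that $(U(ct)-b_n)/a_n\to h(c)$. Subtracting the case $c=1$, where $h(1)=0$, yields (\ref{eqn_ERV}) with $a(t)=a_{\lfloor t\rfloor}$. \qed

\begin{thebibliography}{9}

\bibitem[Barbe(2008)]{Barb08}
Barbe, Ph., 2008. An elementary approach to extreme values theory. arXiv:0811.0753.

\bibitem[Bingham et~al.(1989)]{Bing89}
Bingham, N.H., Goldie, C.M., Teugels, J.L., 1989. {\it Regular Variation}. Cambridge University Press, Cambridge.

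\bibitem[de~Haan and Ferreira(2006)]{Haan06}
de Haan, L., Ferreira, A., 2006. {\it Extreme Value Theory: An Introduction}. Springer, New York.

\bibitem[Livanos and Mehta(2024)]{Liva24}
Livanos, V., Mehta, R., 2024. Minimization I.I.D.\ prophet inequality via extreme value theory: A unified approach. arXiv:2411.19851.

\bibitem[Masuyama et~al.(2025)]{MDU25}
Masuyama, H., Dan, H., Umetani, S., 2025. Curse of scale-freeness: Intractability of large-scale optimization with multi-start methods. {\it Extremes}. doi:10.1007/s10687-025-00511-w. arXiv:2210.16678.

\bibitem[Pickands(1968)]{Pick68}
Pickands, J., III, 1968. Moment convergence of sample extremes. {\it Annals of Mathematical Statistics} 39, 881--889.

\bibitem[Resnick(1987)]{Resn87}
Resnick, S.I., 1987. {\it Extreme Values, Regular Variation, and Point Processes}. Springer, New York.

\bibitem[Zhigljavsky and {\v Z}ilinskas(2008)]{Zhig08}
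Zhigljavsky, A., {\v Z}ilinskas, A., 2008. {\it Stochastic Global Optimization}. Springer, New York.

\end{thebibliography}

\end{document}
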